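\documentclass{article}

\parskip \medskipamount
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof of the open-loop equilibrium condition \\ for monotone mean-variance portfolio selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit portfolio selection under strictly monotone mean-variance preferences, in a Brownian market with one stock, bounded random parameters and non-degenerate volatility and risk premium.
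Wang, Chen and Liu showed that a square-integrable control is an open-loop Nash equilibrium if and only if the diagonal of a flow of linear backward stochastic differential equations satisfies a pointwise linear relation.
We give a short proof of both implications under the same assumptions.
Completing one square replaces the calculus on probability measures and the second-order expansion of the original argument.
Kolmogorov's continuity criterion, Lebesgue's differentiation theorem and the Hardy--Littlewood inequality then identify the first-order term almost surely.
As an application, for deterministic parameters we obtain the unique deterministic equilibrium by a quadrature.
\end{abstract}

\section{Introduction}

The mean-variance (MV) criterion of \citet{M52} can rank a payoff below another one that it dominates in every state.
\citet{MMRT09} removed this defect by allowing only non-negative densities in the variational representation of the criterion, which gives the monotone mean-variance (MMV) preference; see also \citet{C20}.
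\citet{WCLC24} required the densities to lie above a prescribed random variable $\zeta$.
The resulting family of strictly monotone mean-variance (SMMV) preferences contains the MMV preference as the case $\zeta=0$.

Dynamic investment under these criteria is time-inconsistent.
In the tradition of \citet{S55}, one therefore looks for a strategy that the investor cannot improve, to first order, by deviating from it on a short time interval.
When the deviation is added to the control process, this is the open-loop Nash equilibrium control (ONEC) of \citet{HJZ12}.
The associated first-order condition involves a backward stochastic differential equation (BSDE) for each initial time $t$, and it comes as a limit of conditional averages over $[t,t+\eps]$.
The delicate step is to turn this limit into a condition at the single time $t$.

That step has been carried out in several ways.
\citet{HJZ17} separate the initial time from the running time in linear-quadratic problems, and \citet{WLW25} do so for objectives with higher-order moments.
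\citet{H21} shows that the diagonal of a two-parameter process is not defined in general, and constructs it when the process is continuously differentiable in the initial time.
For law-dependent preferences, \citet{LXY23} obtain sufficient conditions under right-continuity or a product structure of the BSDE solution.
In the SMMV problem, the initial time enters the BSDE through an implicit random multiplier $\lambda_t$ inside a positive part, so none of these structures is directly available.

\citet[Theorem 3.3]{WCL25} nevertheless established a pointwise condition that is necessary and sufficient for an ONEC under random parameters.
This is their main characterization theorem, and theirs is the only proof of it that we know.
They differentiate the preference on a space of measures, estimate the response of $\lambda_t$ to a spike variation, and expand the objective to second order.
They then pass to the diagonal by means of martingale representations of indicators, $\LL^p$ tail estimates, a stochastic Fubini theorem, a moment bound for $\sup_t|\lambda_t|$ and the right-continuity of $t\mapsto\lambda_t$ (Appendices A.1--A.4 therein).
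We prove the same statement, Theorem~\ref{thm:main} below, without any of these steps.
Our contributions are the following.

\emph{Firstly}, we work with the variational definition of the preference.
One completed square shows that a perturbation $\chi$ of the terminal wealth changes the objective by a linear term and an error between $-\frac{\theta}{2}\E_t[\chi^2]$ and $0$, where $\theta$ is the risk aversion; see Lemma~\ref{lem:square}.
The upper bound serves for sufficiency and the lower bound for necessity, and the multiplier of the perturbed wealth never appears.
This is an instance of the classical duality between strong convexity and smoothness.

\emph{Secondly}, we take the limit $\eps\downarrow0$ locally uniformly in a deterministic parameter $\lambda$, and substitute $\lambda=\lambda_t$ afterwards; see Theorem~\ref{thm:estimate}.
The substitution only requires $\lambda_t$ to be finite and known at time $t$.
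The uniformity comes from Kolmogorov's criterion on $[0,T]\times\Omega$, which applies because the terminal value of the BSDE is Lipschitz in $\lambda$.
Choosing versions that are regular in a parameter is an old device \citep{SY78}, and its closest use for diagonal processes is in \citet[Section 2.1]{H21}, where the parameter is the initial time.

\emph{Finally}, we apply the theorem to deterministic parameters and find all deterministic ONECs; see Theorem~\ref{thm:det}.
The integral equation that \citet{WCL25} treat by Picard iteration is solved here by separation of variables, as in \citet[Lemma 4.3]{LXY23}.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:onec} presents the characterization, and Section~\ref{sec:det} deals with deterministic parameters.
Section~\ref{sec:end} concludes.
The proofs are collected in Appendix~\ref{app}.

\section{Model and problem formulation}\label{sec:model}

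The setting and the assumptions are those of \citet[Section 2]{WCL25}.

\subsection{Notation}

Fix $T\in(0,\infty)$.
Let $W$ be a one-dimensional Brownian motion on $(\Omega,\F,\PP)$ with augmented natural filtration $\{\F_t\}_{t\in[0,T]}$, and put $\E_t=\E[\,\cdot\,|\F_t]$.
We use three spaces.
\begin{itemize}
\item $\LL^2_t$ consists of the square-integrable $\F_t$-measurable random variables.
\item $\mathbb{H}^2$ consists of the progressively measurable processes $f$ with $\E\int_0^T|f_s|^2ds<\infty$.
\item $\mathbb{S}^2$ consists of the continuous adapted processes $f$ with $\E\sup_{s\le T}|f_s|^2<\infty$.
\end{itemize}
We write $\Phi$ for the standard normal distribution function, $F(x)=\int_{-\infty}^x\Phi(z)dz$, and $\Psi:(0,\infty)\to\R$ for the inverse of $F$.

\subsection{Wealth dynamics}

The interest rate $r$, the volatility $\sigma$ and the risk premium $\vartheta$ are bounded predictable processes, with $|\sigma|$ and $|\vartheta|$ bounded away from zero.
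An investor who holds the amount $\pi\in\mathbb{H}^2$ in the stock has the wealth $X^\pi\in\mathbb{S}^2$ given by
\begin{equation}\label{eq:wealth}
dX^\pi_s=r_sX^\pi_s\,ds+\pi_s\sigma_s(dW_s+\vartheta_s\,ds),\qquad X_0^\pi=x_0 .
\end{equation}
We set $B_s=\exp(\int_0^sr_vdv)$. Both $B$ and $1/B$ are bounded.

\subsection{SMMV objective function}

Let $\theta>0$, and let $\zeta$ be $\F_T$-measurable with values in $[0,1-\delta]$ for some $\delta>0$.
The objective at time $t$ is $J(t,\pi)=V_t(X_T^\pi)$, where for $X\in\LL^2_T$
\[
V_t(X)=\essinf_{G\in\LL^2_T,\;G\ge\zeta}\bigg\{\E_t[XG]-\essinf_{f\in\LL^2_T}\E_t\Big[f(G-1)+\frac{\theta}{2}(f-\E_tf)^2\Big]\bigg\}.
\]
Minimizing separately over $\E_tf$ and $f-\E_tf$, we see that the inner infimum is $-\frac{1}{2\theta}\E_t[G^2-1]$ on $\{\E_tG=1\}$ and $-\infty$ elsewhere.
Since $G$ may be replaced by $1$ on $\{\E_tG\ne1\}$, it follows that
\begin{equation}\label{eq:V}
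V_t(X)=\essinf_{G\in\mathcal{G}_t}\E_t[\ell(X,G)],\qquad \ell(x,g):=xg+\frac{g^2-1}{2\theta},
\end{equation}
where $\mathcal{G}_t=\{G\in\LL^2_T:G\ge\zeta,\ \E_tG=1\}$.

Given $X\in\LL^2_T$, we define $G(\lambda)$ for $\lambda\in\R$ and the multiplier $\lambda_t$ by
\begin{equation}\label{eq:G}
G(\lambda):=\zeta+\theta\Big(\lambda-X-\frac{\zeta}{\theta}\Big)_+=\max\{\zeta,\theta(\lambda-X)\},\qquad \E_t[G(\lambda_t)]=1 .
\end{equation}
Computed from the regular conditional law of $(X,\zeta)$, the function $\lambda\mapsto\E_t[G(\lambda)]$ is convex and non-decreasing, with limits $\E_t\zeta<1$ at $-\infty$ and $+\infty$ at $+\infty$.
Hence $\lambda_t$ exists, is finite and is unique.
It is $\F_t$-measurable because $\{\lambda_t\le a\}=\{\E_t[G(a)]\ge1\}$.

\subsection{Time-inconsistent control problem}

\begin{definition}\label{def:onec}
For $\bar\pi\in\mathbb{H}^2$, $0<\eps\le T-t$ and $\xi\in\LL^2_t$, put $\bar\pi^{t,\eps,\xi}=\bar\pi+\xi1_{[t,t+\eps)}$.
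We call $\bar\pi$ an ONEC if, for a.e.\ $t\in[0,T)$ and every $\xi\in\LL^2_t$,
\[
\limsup_{\eps\downarrow0}\frac{J(t,\bar\pi^{t,\eps,\xi})-J(t,\bar\pi)}{\eps}\le0,\qquad\PP\text{-a.s.}
\]
\end{definition}

Each quotient is defined only up to a null set, so we let $\eps$ run through the rationals.
Remark~\ref{rem:versions} shows that this is equivalent to letting $\eps$ run through the reals when $J$ is computed from regular conditional laws.

\section{Characterization for ONEC}\label{sec:onec}

Throughout, $K$ is a constant that depends only on $T$, $\theta$ and the bounds of $(r,\sigma,\vartheta)$, and may change from line to line.
We begin with the only property of the preference that we need.

\begin{lemma}\label{lem:square}
Let $t\in[0,T)$ and $X\in\LL^2_T$.
Then $G(\lambda_t)$ belongs to $\mathcal{G}_t$ and attains the infimum in \eqref{eq:V}.
Moreover, for every $\chi\in\LL^2_T$,
\begin{equation}\label{eq:square}
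-\frac{\theta}{2}\E_t[\chi^2]\le V_t(X+\chi)-V_t(X)-\E_t[G(\lambda_t)\chi]\le0 .
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{pf:square}.
\end{proof}

Now fix $\bar\pi\in\mathbb{H}^2$ and take $X=X_T^{\bar\pi}$ in \eqref{eq:G}.
For $\lambda\in\R$, let $(Y(\lambda),\Y(\lambda))\in\mathbb{S}^2\times\mathbb{H}^2$ be the solution of the linear BSDE
\begin{equation}\label{eq:bsde}
Y_s(\lambda)=G(\lambda)+\int_s^Tr_vY_v(\lambda)\,dv-\int_s^T\Y_v(\lambda)\,dW_v .
\end{equation}
Equivalently, the pair is given by the martingale representation
\begin{equation}\label{eq:mart}
B_sY_s(\lambda)=\E_s[B_TG(\lambda)]=Y_0(\lambda)+\int_0^sB_v\Y_v(\lambda)\,dW_v .
\end{equation}
For each $\lambda$ this determines $\Y(\lambda)$ only $ds\otimes\PP$-a.e., so a version has to be chosen before a random value of $\lambda$ is inserted.

\begin{lemma}\label{lem:version}
After a modification on a $ds\otimes\PP$-null set for each $\lambda$, the pair $(Y(\lambda),\Y(\lambda))$ is progressively measurable, is continuous in $\lambda$ at every $(s,\omega)$, and satisfies
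\[
\E\int_0^T\sup_{|\lambda|\le N}\big(|Y_s(\lambda)|^2+|\Y_s(\lambda)|^2\big)\,ds<\infty,\qquad N=1,2,\dots
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{pf:version}.
\end{proof}

With this version, the diagonal is
\[
(Y^t_t,\Y^t_t):=\big(Y_t(\lambda_t),\Y_t(\lambda_t)\big).
\]
Two versions that are continuous in $\lambda$ agree at all rational $\lambda$, and hence at all $\lambda$, outside a single $ds\otimes\PP$-null set.
They therefore give the same diagonal, $\PP$-a.s.\ for a.e.\ $t$.
The version used in \citet[Appendix A.4]{WCL25} is an indefinite integral in $\lambda$, so their diagonal coincides with ours.

We also need Lebesgue's theorem under a conditional expectation.
Statements of this kind go back at least to \citet{AF74}; see \citet[Lemma 3.4]{HJZ17} and \citet[Appendix D]{KST18} for related results.
For square-integrable processes, almost sure convergence follows from the usual maximal function argument.

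\begin{lemma}\label{lem:lebesgue}
Let $H$ be a jointly measurable process with values in a separable Banach space, such that $\E\int_0^T\|H_s\|^2ds<\infty$.
Then, for a.e.\ $t\in[0,T)$,
\[
\lim_{\eps\downarrow0}\E_t\bigg[\frac1\eps\int_t^{t+\eps}\|H_s-H_t\|\,ds\bigg]=0,\qquad\PP\text{-a.s.}
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{pf:lebesgue}.
\end{proof}

The three lemmas give a two-sided bound on the gain from a spike variation.

\begin{theorem}\label{thm:estimate}
Let $\bar\pi\in\mathbb{H}^2$ and $h_t:=\sigma_t(Y^t_t\vartheta_t+\Y^t_t)$.
For a.e.\ $t\in[0,T)$ and every $\xi\in\LL^2_t$, we have $\PP$-a.s.
\begin{equation}\label{eq:estimate}
\xi h_t-K\xi^2\le\liminf_{\eps\downarrow0}\frac{J(t,\bar\pi^{t,\eps,\xi})-J(t,\bar\pi)}{\eps}
\le\limsup_{\eps\downarrow0}\frac{J(t,\bar\pi^{t,\eps,\xi})-J(t,\bar\pi)}{\eps}\le\xi h_t .
\end{equation}
The exceptional set of times does not depend on $\xi$.
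\end{theorem}

\begin{proof}
See Appendix~\ref{pf:estimate}.
\end{proof}

The characterization can be read off from \eqref{eq:estimate}.

\begin{theorem}[{\citealp[Theorem 3.3]{WCL25}}]\label{thm:main}
In the setting of Section~\ref{sec:model}, a control $\bar\pi\in\mathbb{H}^2$ is an ONEC if and only if
\begin{equation}\label{eq:condition}
Y^t_t\vartheta_t+\Y^t_t=0,\qquad\PP\text{-a.s., for a.e.\ }t\in[0,T].
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

\begin{remark}\label{rem:versions}
Theorem~\ref{thm:main} does not depend on the conventions made in Definition~\ref{def:onec}.
The proof of necessity uses only countably many constants $\xi$, so the exceptional times in the definition may depend on $\xi$.

As for real $\eps$, formula \eqref{eq:D} below and Doob's inequality show that the perturbed terminal wealth is continuous in $\eps$, with a square-integrable supremum.
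Compute $J(t,\bar\pi^{t,\eps,\xi})$ for all $\eps$ from one regular conditional law of this path and $\zeta$.
For a.e.\ $\omega$, the path is $\LL^2$-continuous under that law.
The proof of Lemma~\ref{lem:square} is valid on any probability space, so by \eqref{eq:square} the SMMV functional under that law is $\LL^2$-continuous too.
Thus $J(t,\bar\pi^{t,\eps,\xi})$ is a.s.\ continuous in $\eps$, and the upper and lower limits along the reals equal those along the rationals.
\end{remark}

\section{Semi-closed-form solution for deterministic parameters}\label{sec:det}

For a constant $\zeta\in[0,1)$, define
\[
p(0)=1,\qquad p(v)=\Phi\circ\Psi\Big(\frac{1-\zeta}{\sqrt v}\Big)\quad(v>0),\qquad\Gamma(v)=\int_0^vp(u)^2du .
\]

\begin{theorem}\label{thm:det}
Suppose that $(r,\sigma,\vartheta,\zeta)$ are deterministic.
Then $\Gamma$ is a bijection of $[0,\infty)$, and
\begin{equation}\label{eq:pi}
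\bar\pi_t=\frac{\beta_t\vartheta_t}{\theta\sigma_t}e^{-\int_t^Tr_sds}
\end{equation}
is an ONEC when
\begin{equation}\label{eq:beta}
\frac{1}{\beta_t}=p\circ\Gamma^{-1}\Big(\int_t^T\vartheta_s^2\,ds\Big).
\end{equation}
Up to a null set of times, this is the only deterministic ONEC, and \eqref{eq:beta} gives the only square-integrable solution of
\begin{equation}\label{eq:integral}
\beta_t\,p\Big(\int_t^T\beta_s^2\vartheta_s^2\,ds\Big)=1 .
\end{equation}
The function $\beta$ is continuous and strictly decreasing with $\beta_T=1$, and $\beta_t$ is strictly increasing in $\zeta$ for each $t<T$.
\end{theorem}

\begin{proof}
See Appendix~\ref{pf:det}.
\end{proof}

This recovers the first half of \citet[Theorem 5.1]{WCL25}.
The second half of that theorem concerns uniqueness in a class of possibly random controls, and we do not reprove it.

\section{Concluding remark}\label{sec:end}

We have derived the open-loop equilibrium condition for SMMV preferences from two features of the model.
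The penalty in the variational representation is strongly convex, which bounds the error of the linearization.
The minimizing density is Lipschitz in one scalar multiplier, which makes the limit of the linear term locally uniform in that multiplier.
The exact second-order term of a spike variation, given in \citet[Theorem 3.2]{WCL25}, is neither needed nor computed.
Closed-loop and strong equilibria, which are also studied there, lie outside the scope of this paper.

\appendix

\section{Proof of lemmas and theorems}\label{app}

Apart from basic It\^o calculus, we use three textbook results.
\begin{itemize}
\item \emph{Kolmogorov's criterion} \citep[Theorem I.2.1]{RY99}.
Let $U(\lambda)$, $\lambda\in\R$, be square-integrable random vectors on some probability space, with $\E|U(\lambda)-U(\mu)|^2\le c|\lambda-\mu|^2$ for a constant $c$.
Then $U$ has a continuous modification, and this modification satisfies $\E\sup_{|\lambda|\le N}|U(\lambda)|^2<\infty$ for all $N$.
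\item \emph{Lebesgue's differentiation theorem} \citep[Theorem II.2.9]{DU77}.
If $f$ is a Bochner integrable function on an interval, then $\eps^{-1}\int_t^{t+\eps}\|f(s)-f(t)\|ds\to0$ as $\eps\downarrow0$, for a.e.\ $t$.
\item \emph{The Hardy--Littlewood inequality} \citep[Chapter I, Theorem 1]{S70}.
The maximal operator $Mf(t)=\sup_{\eps>0}\eps^{-1}\int_t^{t+\eps}|f(s)|ds$ is bounded on $L^2(\R)$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:square}}\label{pf:square}

Write $\bar G=G(\lambda_t)$.
From $1=\E_t\bar G\ge\theta(\lambda_t-\E_tX)$ we get $\zeta\le\bar G\le1+\theta|X-\E_tX|$, so $\bar G\in\mathcal{G}_t$.

Let $G\in\mathcal{G}_t$ and $\Delta=G-\bar G$.
The variable $X+\bar G/\theta-\lambda_t$ is non-negative, and where it is positive we have $\bar G=\zeta\le G$.
Hence $(X+\bar G/\theta)\Delta\ge\lambda_t\Delta$, and completing the square gives
\[
\ell(X+\chi,G)-\ell(X,\bar G)-\bar G\chi
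=\Big(X+\frac{\bar G}{\theta}\Big)\Delta+\chi\Delta+\frac{\Delta^2}{2\theta}
\ge\lambda_t\Delta-\frac{\theta}{2}\chi^2 .
\]
The left side vanishes for $G=\bar G$.
Take $\E_t$ on each of the events $\{|\lambda_t|\le N\}$, use $\E_t\Delta=0$, and take the infimum over $G$.
This yields
\[
-\frac{\theta}{2}\E_t[\chi^2]\le V_t(X+\chi)-\E_t[\ell(X,\bar G)]-\E_t[\bar G\chi]\le0 .
\]
The case $\chi=0$ shows that $V_t(X)=\E_t[\ell(X,\bar G)]$, and \eqref{eq:square} follows. \qed

\subsection{Proof of Lemma \ref{lem:version}}\label{pf:version}

Since $|G(\lambda)-G(\mu)|\le\theta|\lambda-\mu|$, the representation \eqref{eq:mart} and It\^o's isometry give
\[
\E\int_0^T\big(|Y_s(\lambda)-Y_s(\mu)|^2+|\Y_s(\lambda)-\Y_s(\mu)|^2\big)ds\le K|\lambda-\mu|^2 .
\]
Apply Kolmogorov's criterion to $U(\lambda)=(Y(\lambda),\Y(\lambda))$ on the space $[0,T]\times\Omega$, equipped with the progressive $\sigma$-field and the probability measure $T^{-1}ds\otimes\PP$. \qed

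\subsection{Proof of Lemma \ref{lem:lebesgue}}\label{pf:lebesgue}

Extend $H$ by zero outside $[0,T]$, and consider the jointly measurable processes
\[
R_n(t)=\sup_{\eps\in\mathbb{Q},\;0<\eps\le1/n}\ \frac1\eps\int_t^{t+\eps}\|H_s-H_t\|\,ds .
\]
Lebesgue's theorem, applied path by path, gives $R_n\downarrow0$ $dt\otimes\PP$-a.e.
The Hardy--Littlewood inequality shows that $R_1\le M\|H\|+\|H\|$ is square-integrable on $[0,T]\times\Omega$.
By Fubini's theorem, for a.e.\ $t$ we have $\E R_1(t)<\infty$ and $R_n(t)\downarrow0$ a.s.
For such $t$, conditional dominated convergence gives $\E_t[R_n(t)]\downarrow0$ a.s.
Since $\E_t[R_n(t)]$ bounds the expression in the lemma for $\eps\le1/n$, the claim follows. \qed

\subsection{Proof of Theorem \ref{thm:estimate}}\label{pf:estimate}

Put $H_s(\lambda)=\sigma_s(Y_s(\lambda)\vartheta_s+\Y_s(\lambda))$, so that $h_t=H_t(\lambda_t)$.
By Lemma~\ref{lem:version}, $H$ is a progressively measurable, square-integrable process with values in $C[-N,N]$, whose supremum norm we denote by $\|\cdot\|_N$.
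Fix a time $t$ at which the conclusion of Lemma~\ref{lem:lebesgue} holds for all integers $N\ge1$.
Almost every $t$ qualifies.

By the linearity of \eqref{eq:wealth}, the terminal wealth of $\bar\pi^{t,\eps,\xi}$ is $X+\xi D_T^\eps$, where
\begin{equation}\label{eq:D}
D^\eps_s=B_s\int_t^{s\wedge(t+\eps)}\frac{\sigma_v}{B_v}(dW_v+\vartheta_v\,dv),\qquad s\in[t,T].
\end{equation}
The parameters are bounded, so $\E_t[|D^\eps_T|^2]\le K\eps$. In particular $\xi D_T^\eps\in\LL^2_T$.

For a deterministic $\lambda$, It\^o's product rule applied to the solution of \eqref{eq:bsde} gives
\[
G(\lambda)D^\eps_T=\int_t^{t+\eps}H_s(\lambda)\,ds+\int_t^T\big(D^\eps_s\Y_s(\lambda)+1_{\{s<t+\eps\}}\sigma_sY_s(\lambda)\big)dW_s .
\]
Neither integral is affected by the modification in Lemma~\ref{lem:version}.
Since $\sup_s|D_s^\eps|\in\LL^2_T$ and $Y(\lambda),\Y(\lambda)\in\mathbb{H}^2$, the Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities show that the stochastic integral is a martingale.
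As $H_t(\lambda)$ is $\F_t$-measurable, we obtain for each $\lambda\in[-N,N]$
\begin{equation}\label{eq:uniform}
\Big|\frac1\eps\E_t[G(\lambda)D^\eps_T]-H_t(\lambda)\Big|\le\E_t\bigg[\frac1\eps\int_t^{t+\eps}\|H_s-H_t\|_N\,ds\bigg],\qquad\PP\text{-a.s.}
\end{equation}

The right side does not involve $\lambda$.
Hence \eqref{eq:uniform} also holds when $\lambda$ is an $\F_t$-measurable variable with finitely many values in $[-N,N]$.
It extends by uniform approximation to every $\F_t$-measurable $\lambda$ with values in $[-N,N]$, because $G$ is $\theta$-Lipschitz and $H_t$ is continuous.
Take $\lambda=\lambda_t1_{\{|\lambda_t|\le N\}}$ and let $\eps\downarrow0$.
By the choice of $t$,
\[
\frac1\eps\E_t[G(\lambda_t)D^\eps_T]\longrightarrow h_t
\]
a.s.\ on $\{|\lambda_t|\le N\}$ for every $N$, and therefore a.s.

Finally, Lemma~\ref{lem:square} with $\chi=\xi D_T^\eps$ gives
\[
-K\xi^2\le\frac{J(t,\bar\pi^{t,\eps,\xi})-J(t,\bar\pi)}{\eps}-\frac{\xi}{\eps}\E_t[G(\lambda_t)D^\eps_T]\le0,
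\]
and letting $\eps\downarrow0$ proves \eqref{eq:estimate}. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

Since $\sigma$ does not vanish, \eqref{eq:condition} says that $h_t=0$ a.s.\ for a.e.\ $t$.
If this holds, the last inequality in \eqref{eq:estimate} shows that $\bar\pi$ is an ONEC.
Conversely, let $\bar\pi$ be an ONEC.
For a.e.\ $t$, the first inequality in \eqref{eq:estimate} with $\xi=\pm1/k$ gives $|h_t|\le K/k$ a.s.\ for all integers $k\ge1$.
Hence $h_t=0$ a.s. \qed

\subsection{Proof of Theorem \ref{thm:det}}\label{pf:det}

Every deterministic control in $\mathbb{H}^2$ has the form \eqref{eq:pi} for some $\beta\in L^2(0,T)$.
For such a control, put $v_t=\int_t^T\beta_s^2\vartheta_s^2ds$ and $m_t=\theta\E_t[X_T^{\bar\pi}]$.
Then $dm_t=\beta_t\vartheta_tdW_t$, and given $\F_t$ the variable $\theta X_T^{\bar\pi}$ is normal with mean $m_t$ and variance $v_t$.
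While $v_t>0$, we therefore have
\[
e^{-\int_t^Tr_sds}\,Y_t(\lambda)=\E_t[G(\lambda)]=\zeta+\sqrt{v_t}\,F(z_t(\lambda)),\qquad z_t(\lambda):=\frac{\theta\lambda-\zeta-m_t}{\sqrt{v_t}} .
\]
It\^o's formula gives $e^{-\int_t^Tr_sds}\,\Y_t(\lambda)=-\Phi(z_t(\lambda))\beta_t\vartheta_t$.
These versions are continuous in $\lambda$, and $z_t(\lambda_t)=\Psi((1-\zeta)/\sqrt{v_t})$ by \eqref{eq:G}.
Thus
\[
Y^t_t\vartheta_t+\Y^t_t=e^{\int_t^Tr_sds}\,\vartheta_t\big(1-\beta_tp(v_t)\big).
\]
This also holds a.e.\ on the interval where $v_t=0$, since $\beta$ and $\Y$ vanish a.e.\ there.
By Theorem~\ref{thm:main}, $\bar\pi$ is an ONEC if and only if \eqref{eq:integral} holds a.e.

The function $p$ is continuous, positive and strictly decreasing.
For $z\le-1$ we have $\Phi(z)\le\Phi'(z)/|z|\le\Phi'(z)$, so $F\le\Phi$ on $(-\infty,-1]$.
Hence $p(v)\ge(1-\zeta)/\sqrt v$ for large $v$, and $\Gamma(\infty)=\infty$.
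So $\Gamma$ is a $C^1$ bijection of $[0,\infty)$ with positive derivative.

If \eqref{eq:integral} holds a.e., the absolutely continuous function $\Gamma(v_t)$ has derivative $-p(v_t)^2\beta_t^2\vartheta_t^2=-\vartheta_t^2$ a.e.\ and vanishes at $T$.
Thus $v_t=\Gamma^{-1}(\int_t^T\vartheta_s^2ds)$, and \eqref{eq:beta} holds a.e.
Conversely, define $v$ by this formula and put $\beta=1/p(v)$.
Then $v_T=0$ and $v'=-\beta^2\vartheta^2$ a.e., which gives \eqref{eq:integral} for every $t$.

This $v$ is continuous and strictly decreasing, hence so is $\beta$, and $\beta_T=1$.
Increasing $\zeta$ strictly lowers $p$ on $(0,\infty)$.
It therefore lowers $\Gamma$, raises $v_t$, and strictly raises $\beta_t=1/p(v_t)$ for $t<T$. \qed

\begin{thebibliography}{99}

\bibitem[Airault and F\"ollmer(1974)]{AF74}
Airault, H., \& F\"ollmer, H. (1974). Relative densities of semimartingales. \emph{Inventiones Mathematicae}, 27, 299--327.

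\bibitem[\v{C}ern\'y(2020)]{C20}
\v{C}ern\'y, A. (2020). Semimartingale theory of monotone mean--variance portfolio allocation. \emph{Mathematical Finance}, 30(3), 1168--1178.

\bibitem[Diestel and Uhl(1977)]{DU77}
Diestel, J., \& Uhl, J. J. (1977). \emph{Vector measures}. American Mathematical Society.

\bibitem[Hamaguchi(2021)]{H21}
Hamaguchi, Y. (2021). Extended backward stochastic Volterra integral equations and their applications to time-inconsistent stochastic recursive control problems. \emph{Mathematical Control and Related Fields}, 11. arXiv:2004.14346.

\bibitem[Hu et al.(2012)]{HJZ12}
Hu, Y., Jin, H., \& Zhou, X. Y. (2012). Time-inconsistent stochastic linear--quadratic control. \emph{SIAM Journal on Control and Optimization}, 50(3), 1548--1572.

\bibitem[Hu et al.(2017)]{HJZ17}
Hu, Y., Jin, H., \& Zhou, X. Y. (2017). Time-inconsistent stochastic linear--quadratic control: Characterization and uniqueness of equilibrium. \emph{SIAM Journal on Control and Optimization}, 55(2), 1261--1279.

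\bibitem[Karatzas et al.(2018)]{KST18}
Karatzas, I., Schachermayer, W., \& Tschiderer, B. (2018). Trajectorial Otto calculus. arXiv:1811.08686.

\bibitem[Liang et al.(2023)]{LXY23}
Liang, Z., Xia, J., \& Yuan, F. (2023). Dynamic portfolio selection for nonlinear law-dependent preferences. arXiv:2311.06745.

\bibitem[Maccheroni et al.(2009)]{MMRT09}
Maccheroni, F., Marinacci, M., Rustichini, A., \& Taboga, M. (2009). Portfolio selection with monotone mean-variance preferences. \emph{Mathematical Finance}, 19(3), 487--521.

\bibitem[Markowitz(1952)]{M52}
Markowitz, H. (1952). Portfolio selection. \emph{Journal of Finance}, 7(1), 77--91.

\bibitem[Revuz and Yor(1999)]{RY99}
Revuz, D., \& Yor, M. (1999). \emph{Continuous martingales and Brownian motion} (3rd ed.). Springer.

\bibitem[Stein(1970)]{S70}
Stein, E. M. (1970). \emph{Singular integrals and differentiability properties of functions}. Princeton University Press.

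\bibitem[Stricker and Yor(1978)]{SY78}
Stricker, C., \& Yor, M. (1978). Calcul stochastique d\'ependant d'un param\`etre. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 45, 109--133.

\bibitem[Strotz(1955)]{S55}
Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization. \emph{Review of Economic Studies}, 23(3), 165--180.

\bibitem[Wang, Chen and Liu(2025)]{WCL25}
Wang, Y., Chen, Y., \& Liu, J. (2025). Time-consistent portfolio selection with monotone mean-variance preferences. arXiv:2502.11052.

\bibitem[Wang, Chen, Liu and Cui(2024)]{WCLC24}
Wang, Y., Chen, Y., Liu, J., \& Cui, Z. (2024). Strictly monotone mean-variance preferences with applications to portfolio selection. arXiv:2412.13523.

\bibitem[Wang, Liu and Wei(2025)]{WLW25}
Wang, Y., Liu, J., \& Wei, J. (2025). Equilibrium strategies for stochastic control problems with higher-order moments and applications to portfolio selection. arXiv:2504.04113.

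\end{thebibliography}

\end{document}
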